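# Universal Approximation across Shape-Regular Meshes with Continuous Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous simplicial neural networks alternate Hodge heat filters with entrywise activations. Their outputs generally depend on the triangulation, however fine it is. We show that suitably chosen ReLU networks nevertheless approximate nonlinear operators on differential forms on all sufficiently fine meshes of a given quality at once. The approximation is in mean square, over compact families of smooth inputs and manifolds, which may have different topologies.

Our first theorem concerns unweighted networks with biases, given vertex coordinates and oriented simplex volumes. They approximate every continuous operator on embedded shapes, on all fine quasi-uniform shape-regular triangulations. Their parameters depend on the triangulation only through fixed powers of the mesh size.

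Our second theorem concerns networks without coordinates, on closed manifolds with consistent mass matrices. It assumes a nondegeneracy condition, which is generic when the input has a node or edge channel. A continuous operator can then be approximated with mesh-independent parameters if and only if it commutes with finite Riemannian coverings.

## 1 Introduction

Many signals on meshes are integrals of differential forms: circulations live on edges, fluxes on triangles, and masses on tetrahedra. Simplicial neural networks (SNNs) process such signals through incidence matrices and Hodge Laplacians [2, 3, 4]. Einizade, Thanou, Malliaros and Giraldo [1] replaced the polynomial filters of earlier SNNs by lower and upper heat semigroups. They applied the resulting model, COSIMO, to flows and shapes, and proved that its filters are stable under small perturbations of the incidence matrices.

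Remeshing is not a small perturbation, and it causes two difficulties. First, unweighted Hodge Laplacians need not approximate those of the underlying shape. Second, a simplex stores only one component of a form, so an entrywise activation is not an operation on forms. Its effect depends on the directions of the simplices, even when every linear filter converges. This leads to the question: *which operators on differential forms can a continuous SNN compute regardless of the mesh?*

Our contributions are the following.

- **Universality without Hodge stars.** Given coordinate features, the unweighted network with biases approximates every continuous operator on a compact family of embedded shapes and forms. One network, rescaled by the mesh size, works on all fine quasi-uniform shape-regular meshes (Theorem 4.1).
- **An exact characterization without coordinates.** For consistent mass matrices and compact families of nondegenerate data on closed manifolds, coverings are the only obstruction to approximating a continuous operator (Theorem 5.4).
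- **Exterior calculus from entrywise activations.** The proofs show how ReLU layers multiply forms by functions independently of the simplex directions. They also show how signed incidence matrices can simulate unsigned ones between positive orders.

## 2 Related Work

The expressivity of SNNs has mostly been studied combinatorially, through Weisfeiler–Leman tests [5] and their geometric versions on finite families of complexes [6]. Eitan et al. [7] showed that coverings obstruct higher-order message passing. Theorem 5.4 gives a continuum form of this obstruction and proves its converse.

Universality of neural operators is known on a fixed Euclidean domain [8, 9] and for functions on a fixed manifold [10]. The last step in the proof of Theorem 4.1 follows the principle that coordinates and one pooling operation suffice [9, 11]. The difficulty here is to implement pooling and broadcasting for cochains, using signed operators that need not have a continuum limit.

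DiffusionNet [12] uses scalar heat diffusion to reduce dependence on the mesh. Transferability theorems for graph networks [13] use the compatibility of activations with sampling, which fails in positive degree. Recent operator architectures work directly with cochains [14, 15]. Bastian et al. [14] list discretization transferability as a defining property, and motivate it by the convergence of the linear operators. To our knowledge, no earlier theorem gives universality on forms together with mesh independence for a network with entrywise activations on cochains.

Several ideas come from geometry. Generating forms from differentials of functions, and metrics from the carré du champ, underlies spectral exterior calculus [16]. Algebras preserved by the Laplacian were related to submetries by Mendes and Radeschi on spheres [17], and by Lin, Mendes and Radeschi on compact homogeneous spaces [18]. Lange [19] related submetries with discrete fibers to orbifold coverings. Our auxiliary Lemma B.1 belongs to this circle of ideas, and we prove the version we need.

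## 3 Preliminaries

### 3.1 Notation and Simplicial Complexes

**Cochains.** Let $\mathcal X$ be an oriented simplicial complex with incidence matrices $\mathbf B_k$ and positive definite mass matrices $\mathbf H_k$. On $k$-cochains, put
$$\mathbf d=\mathbf B_{k+1}^\top,\qquad \boldsymbol\delta=\mathbf H_{k-1}^{-1}\mathbf B_k\mathbf H_k,\qquad \mathbf L_{k,d}=\mathbf d\boldsymbol\delta,\qquad \mathbf L_{k,u}=\boldsymbol\delta\mathbf d .$$
The *unweighted* case is $\mathbf H_k=\mathbf I$. On a Riemannian manifold we write $d$, $\delta$ and $\Delta=d\delta+\delta d$.

**Triangulations.** All manifolds are smooth, compact, and of a fixed dimension $n\ge1$. A triangulation is *$C$-regular* (shape-regular) if each $n$-simplex $T$ is the image of a regular Euclidean simplex of side $h_T$ under a smooth embedding $\psi_T$ with
$$|d\psi_T|,\ |d\psi_T^{-1}|,\ |\nabla d\psi_T|\le C,$$
and barycentric coordinates agree on common faces. Its mesh size is $h=\max_T h_T$. It is *$C$-uniform* if also $h_T\ge h/C$ for all $T$. Simplices are oriented arbitrarily.

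For a $k$-simplex $\tau\subset T$, let $p_\tau$ be its barycenter. Let $\xi_\tau$ be its oriented volume $k$-vector, pushed forward by $d\psi_T$ at the barycenter. Then $|\xi_\tau|\asymp h_T^k$, and the de Rham map satisfies
$$(R\alpha)_\tau:=\int_\tau\alpha=\alpha(\xi_\tau)+O\big(h_T^{k+1}\|\alpha\|_{C^1}\big).$$
We use the following standard properties of $R$ and the Whitney interpolation $W$ [20]:
$$\mathbf dR=Rd,\qquad W\mathbf d=dW,\qquad \|W\mathbf y\|_{L^2}^2\asymp\sum_T h_T^{n-2k}\sum_{\tau\subset T}y_\tau^2. \tag{1}$$
The constants depend only on $C$ and $n$. Also $WR\alpha\to\alpha$ in $L^2$ as $h\to0$, for smooth $\alpha$.

**Data and operators.** A *datum* $a$ consists of a connected manifold $M$, a metric or an embedding, and a tuple $\omega=(\omega_i)$ of smooth forms of prescribed degrees. A *compact family* $\mathcal K$ is a $C^\infty$-compact set of data on finitely many manifolds. We write $\mathcal Z$ for the compact space of pairs $(a,p)$ with $a\in\mathcal K$ and $p\in M$. A *continuous operator* $G$ assigns to each $a\in\mathcal K$ a smooth form $G(a)$ of fixed degree on $M$, continuously for the uniform topology on outputs.

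### 3.2 Continuous Simplicial Neural Network

Let $\sigma$ be the ReLU and $t_d,t_u\ge0$. A layer replaces the feature matrix $\mathbf X_k$ of each order by
$$\sigma\Big(e^{-t_d\mathbf L_{k,d}}(\mathbf d\mathbf X_{k-1}\boldsymbol\Theta_{k,d}+\mathbf X_k\boldsymbol\Psi_{k,d})+e^{-t_u\mathbf L_{k,u}}(\boldsymbol\delta\mathbf X_{k+1}\boldsymbol\Theta_{k,u}+\mathbf X_k\boldsymbol\Psi_{k,u})+\mathbf 1\mathbf b_k^\top\Big).$$
With $\mathbf H_k=\mathbf I$, this is the layer of [1] with a bias. A *network* $\mathcal N$ is a finite composition of layers followed by a linear map of the channels.

When one of the two times is zero, the identity $z=\sigma(z)-\sigma(-z)$ lets the corresponding branch carry channels unchanged. Networks can therefore be composed and run in parallel. They can apply any ReLU perceptron simplex by simplex, as well as the filters
$$e^{-t\mathbf L_{k,d}},\qquad e^{-t\mathbf L_{k,u}},\qquad e^{-t\mathbf L_{k,d}}\mathbf d,\qquad e^{-t\mathbf L_{k,u}}\boldsymbol\delta .$$

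**Example 3.1.** Triangulate the square torus by a grid of spacing $h$, with all diagonals in direction $(1,1)$ or all in direction $(1,-1)$. On smooth functions, the unweighted $h^{-2}\mathbf L_{0,u}$ tends to $-2(\partial_x^2+\partial_y^2\pm\partial_x\partial_y)$, so the limit depends on the choice.

Mass matrices repair this, but they do not repair the activation. Feed $R\,dx$ and $R\,dy$ to the odd ReLU perceptron $\operatorname{median}(y_1,y_2,0)$. The output vanishes on the second family of meshes. On the first it is $\pm h$ on every diagonal, so by (1) its interpolant stays away from zero.

The proofs of all results are in Appendices A–D.

## 4 Universality of Unweighted Networks

Here a datum is $a=(M,x,\omega)$, where $M$ may have boundary and $x:M\to\mathbb R^m$ is an embedding. An operator is *parametrization invariant* if $x_*G(a)$ depends only on $x(M)$ and $x_*\omega$. On $k$-forms and $k$-cochains, put
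$$R_h=h^{-k}R,\qquad \|\mathbf y\|_h^2=h^n\sum_\tau y_\tau^2 .$$

The network input $\mathbf X(a)$ consists of the cochains $R_h\omega_i$, the vertex coordinates, and the cochains $R_h\,dx^I$ of the coordinate forms of degrees $1,\dots,n$. For a surface in $\mathbb R^3$, the last are the normalized edge vectors and area normals.

A *scaled network* is an unweighted network with fixed architecture and biases. Each weight has the form $c$ or $c/h$, and each time has the form $c/h^2$, with fixed constants $c$.

**Theorem 4.1.** *Let $G$ be a continuous, parametrization invariant operator on a compact family $\mathcal K$ of embedded data. For all $C\ge1$ and $\varepsilon>0$, there are a scaled network $\mathcal N$ and $h_0>0$ such that*
$$\|\mathcal N(\mathbf X(a))-R_hG(a)\|_h\le\varepsilon$$
*for every $a\in\mathcal K$ and every $C$-uniform triangulation of mesh size $h\le h_0$.*

By (1), the error controls the $L^2$ norm of the interpolated error form. No convergence of the Laplacians is assumed. Some hidden features of the network depend on the mesh at order one, and the later layers remove this dependence.

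**Remark 4.2.** Theorem 4.1 fails for unweighted polynomial SNNs of bounded depth and filter order, even with weights that depend arbitrarily on the mesh. Their receptive field has diameter $O(h)$. Hence, if two inputs on the same shape agree on an open set, any limiting outputs agree there too. This excludes the heat flow and other nonlocal operators.

## 5 Universality without Coordinates

Now a datum is $a=(M,g,\omega)$, with $M$ closed and $g$ a Riemannian metric. The metric enters through the mass matrices, whose norms we write $\|\cdot\|$. Networks in this section have biases only on nodes. Their parameters do not depend on the mesh or its size.

### 5.1 Consistency and Nondegeneracy

Along a sequence of triangulations, write $\mathbf y\to\alpha$ if $\|\mathbf y-R\alpha\|\to0$.

**Definition 5.1.** A *$C$-consistent discretization* of $(M,g)$ is a sequence of $C$-regular triangulations with $h\to0$, together with mass matrices, such that:

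1. $C^{-1}\|W\mathbf y\|_{L^2}\le\|\mathbf y\|\le C\|W\mathbf y\|_{L^2}$ for all cochains $\mathbf y$;
2. $\|R\alpha\|\to\|\alpha\|_{L^2}$ for every smooth form $\alpha$;
3. for every smooth $\alpha$, there are cochains $\mathbf y\to\alpha$ with $\boldsymbol\delta\mathbf y\to\delta\alpha$.

**Definition 5.2.** Consider the smallest algebra of functions that is closed under $\Delta$ and contains the input $0$-forms and the codifferentials of the input $1$-forms. The datum is *nondegenerate* if this algebra contains $n$ functions whose differentials are independent at some point.

**Proposition 5.3.** *The Whitney mass matrices, defined by $\|\mathbf y\|=\|W\mathbf y\|_{L^2}$, are $C$-consistent on every $C$-regular sequence with $h\to0$. If some input channel has degree $0$ or $1$, nondegenerate data are open and dense.*

### 5.2 Characterization of Learnable Operators

An operator $G$ is *learnable* on $\mathcal K$ if, for all $C\ge1$ and $\varepsilon>0$, there is one network $\mathcal N$ with
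$$\limsup\|\mathcal N(\mathbf X)-RG(a)\|\le\varepsilon \tag{2}$$
for every $a\in\mathcal K$, every $C$-consistent discretization, and all input cochains $\mathbf X\to\omega$. The term refers only to approximation.

We say that $G$ *commutes with coverings* if the following holds for all $a,a'\in\mathcal K$. Whenever $\pi:N\to M$ and $\pi':N\to M'$ are Riemannian coverings from a closed connected manifold,
$$\pi^*\omega=\pi'^*\omega'\quad\Longrightarrow\quad\pi^*G(a)=\pi'^*G(a').$$

**Theorem 5.4.** *A continuous operator on a compact family of nondegenerate data on closed manifolds is learnable if and only if it commutes with coverings.*

**Corollary 5.5.** *Let $G$ satisfy the equivalent conditions of Theorem 5.4, and use Whitney mass matrices. For all $C\ge1$ and $\varepsilon>0$, there are a network $\mathcal N$ and $h_0>0$ such that*
$$\|W\mathcal N(R\omega)-G(a)\|_{L^2}\le\varepsilon$$
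*for every $a\in\mathcal K$ and every $C$-regular triangulation with $h\le h_0$.*

Wedge products, scalar curvature and Hodge projections commute with coverings. So does the solution map of any equation written intrinsically in terms of $g$ and $\omega$, provided solutions on finite covers are unique. If all manifolds in $\mathcal K$ are simply connected, the condition reduces to isometry equivariance. Then even the volume and the Laplace eigenvalues are learnable, as constant functions.

The main step is to multiply a cochain by a function, although the function is stored on the nodes. On any tangent vector, the Leibniz rule gives
$$f\cdot(du)^2=d(fu)\cdot du-\tfrac12\,df\cdot d(u^2).$$
Summing over enough functions $u$ expresses $f$ as a ratio of two quadratic forms in edge channels. The length and direction of the edge cancel from this ratio. The same device works inductively in every degree.

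**Remark 5.6.** Some nondegeneracy is needed. On the zero input, every network returns a constant on the nodes that does not depend on $(M,g)$. Scalar curvature therefore cannot be learned from that input.

## 6 Conclusion and Limitations

Individual continuous SNNs can depend on the mesh at every resolution. Under the hypotheses above, the networks that transfer between meshes still approximate every continuous operator allowed by parametrization invariance or by coverings.

Both theorems are qualitative. They give no bound on width or depth and say nothing about training. They use biases and allow zero diffusion times. Theorem 4.1 does not cover meshes with unbounded aspect ratios, such as Delaunay triangulations of independent samples. Theorem 5.4 leaves degenerate data open, so inputs consisting only of forms of degree at least two need an auxiliary node or edge channel.

## A Proof of Theorem 4.1

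Fix $\mathcal K$ and $C$. All estimates are uniform over the data and the $C$-uniform triangulations with small $h$. There are $\asymp h^{-n}$ simplices of each order, and each meets boundedly many others.

A *target* assigns a cochain $\mathbf y$ to each datum and triangulation, subject to
$$[\mathbf y]:=\limsup_{h\to0}\ \sup_{a,\mathcal X}\|\mathbf y\|_h<\infty .$$
It is *bounded* if its entries are uniformly bounded. It is *computable* if outputs of scaled networks approximate it arbitrarily well in the seminorm $[\cdot]$. Computable targets form a closed linear space, which is stable under the following operations.

**(a)** The operators $\mathbf B_k$ and $\mathbf B_k^\top$, which are uniformly bounded.

**(b)** Entrywise application of a bounded continuous function $\phi$ to finitely many targets of one order. Indeed, approximate $\phi$ on a cube $[-r,r]^F$ by a ReLU perceptron bounded by $\sup|\phi|$. The fraction of simplices with values outside the cube is $O(r^{-2})$. The perceptron is Lipschitz, so its arguments can then be replaced by accurate network outputs. For bounded targets, this includes products and division by targets bounded away from zero.

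**(c)** The operators $e^{-t\mathbf A}$, $\mathbf De^{-t\mathbf A}$ and $e^{-t\mathbf A}\mathbf D^\top$ for $t>0$, where $\mathbf D=h^{-1}\mathbf B_1^\top$ and $\mathbf A=\mathbf D^\top\mathbf D$. These are scaled filters, of norms at most $1$, $t^{-1/2}$ and $t^{-1/2}$.

**(d)** Replacement of a node signal by its average. By (1) and the Poincaré inequality on $M$, the nonzero eigenvalues of $\mathbf A$ are uniformly bounded below. So $e^{-t\mathbf A}$ converges uniformly to the averaging operator.

Let $\zeta_\tau\in\Lambda^k\mathbb R^m$ collect the input channels $(R_h\,dx^I)_\tau$. Then $\zeta_\tau=h^{-k}\xi_\tau+O(h)$ and $|\zeta_\tau|\asymp1$. On edges, $\zeta=\mathbf Dx$. For continuous $f$ on $\mathcal Z$, let $f^{[k]}$ be the target $(f(a,p_\tau))_\tau$ of order $k$. Products of cochains are entrywise.

**Lemma A.1.** *For $1\le k<n$, the unsigned incidence matrix $|\mathbf B_{k+1}|$ and its transpose preserve bounded computable targets.*

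*Proof.* By shape regularity, the lines $\mathbb R\zeta_\rho$ of distinct $k$-faces $\rho$ of a $(k+1)$-simplex make angles at least some $\theta>0$. Choose finitely many odd continuous functions $\phi_i$ on the unit sphere of $\Lambda^k\mathbb R^m$ with $\sum_i\phi_i^2=1$, each supported in two antipodal caps of diameter less than $\theta$.

The targets $\mathbf s_i=\phi_i(\zeta/|\zeta|)$ are computable. Each is nonzero on at most one face of any $(k+1)$-simplex. With $\mathbf B=\mathbf B_{k+1}$, all cross terms therefore vanish in the identities
$$|\mathbf B|^\top\mathbf y=\sum_i(\mathbf B^\top\mathbf s_i)\cdot\mathbf B^\top(\mathbf s_i\cdot\mathbf y),\qquad |\mathbf B|\,\mathbf y'=\sum_i\mathbf s_i\cdot\mathbf B\big(\mathbf y'\cdot\mathbf B^\top\mathbf s_i\big).$$
Now apply (a) and (b). ∎

**Lemma A.2.** *The position $x^{[k]}$ is computable for every $k$. Let $c$ be a bounded computable node target that is constant on each complex. Then the same constant is computable in every order.*

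*Proof.* Let $\hat c$ be a network output close to $c$. Let $\tilde c$ be $e^{-\mathbf A}\hat c$, clipped to a fixed interval containing the values of $c$. Then $\|\tilde c-c\|_h$ and $\|\mathbf D\tilde c\|_h$ are at most $\|\hat c-c\|_h$.

Fix $\ell\in\mathbb R^m$ and put $u=\tilde c+\ell\cdot x$. Choose a piecewise linear $q$ such that $q(s)-s^2$ is $\eta$-Lipschitz on an interval containing the values of $u$. Then $\mathbf Dq(u)$ is the output of a scaled network. On an edge $e=(v,v')$,
$$\big|(\mathbf Dq(u))_e-(u_v+u_{v'})(\mathbf Du)_e\big|\le\eta\,|(\mathbf Du)_e| .$$
Letting $\eta\to0$ and $\hat c\to c$ shows that $(c+\ell\cdot x^{[1]})(\ell\cdot\zeta)$ is computable.

The case $c=0$ and polarization in $\ell$ give the edge targets $Q_{ij}=x_i\zeta_j+x_j\zeta_i$. Subtracting that case gives $c\zeta_i$. The identities
$$c|\zeta|^2=\sum_i(c\zeta_i)\zeta_i,\qquad x_i|\zeta|^2=\sum_j\big(Q_{ij}\zeta_j-\tfrac12Q_{jj}\zeta_i\big)$$
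prove the lemma for edges. For higher orders, average over faces using Lemma A.1. ∎

**Lemma A.3.** *Let $f$ be continuous on $\mathcal Z$. If $f^{[0]}$ or $f^{[1]}$ is computable, so is the constant node target $\max_pf(a,p)$.*

*Proof.* Fix $r>0$. We construct weights $\mu_\tau\ge0$ on the nodes or edges, respectively, with three properties:

- their total mass is at most a constant $C_1$;
- every ball of radius $r$ has mass at least some $c_r>0$;
- $\sum_\tau\mu_\tau y_\tau$ is a computable node target for each bounded computable $\mathbf y$.

On nodes, uniform weights work by (d).

On edges, let $\chi$ be clipping to $[-1,1]$ and let $N_0$ be the number of nodes. For $t>0$ to be chosen, put
$$\mathbf u_i=e^{-t\mathbf A}x_i,\qquad \mathbf z_i=\mathbf D\mathbf u_i,\qquad \mu_e=N_0^{-1}\sum_i z_{i,e}\,\chi(z_{i,e})\ge0 .$$
The first property follows from $\|\mathbf z_i\|_h\le\|\mathbf Dx_i\|_h=O(1)$.

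For the third, transposition shows that $\sum_e\mu_ey_e$ is the node average of $\sum_ix_i\cdot\mathbf v_i$, where
$$\mathbf v_i=e^{-t\mathbf A}\mathbf D^\top\big(\mathbf y\cdot\chi(\mathbf z_i)\big).$$
The $\mathbf v_i$ are computable. Clipping them at height $K$ changes this average by $O_t(1/K)$, so (b) and (d) apply.

For the second, consider a ball $B(p,r)$. There are an index $i$ and a vector field $V$, compactly supported in $B(p,r/2)\setminus\partial M$, with $\int V(x_i)\ge1$. By compactness of $\mathcal Z$, we can take $\|V\|_{C^1}\le C_r$. The inequality $(1-e^{-s})^2\le s$ gives $\|\mathbf u_i-x_i\|_h\le\sqrt t\,\|\mathbf Dx_i\|_h$. Hence
$$\|W\mathbf u_i-x_i\|_{L^2}=O(\sqrt t+h).$$
For small $t=t(r)$ and small $h$, integration by parts gives $\int V(W\mathbf u_i)\ge\frac12$. It follows that
$$h^n\sum_{p_e\in B(p,r)}|z_{i,e}|\ge c_r'>0 .$$
The second property now follows from $s\chi(s)\ge\eta|s|-\eta^2$, with $\eta\in(0,1]$ small in terms of $r$.

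By (b), the target $\beta^{-1}\log\sum_\tau\mu_\tau e^{\beta f(a,p_\tau)}$ is computable for each $\beta>0$. It differs from $\max f$ by at most the oscillation of $f$ on balls of radius $r$, plus $(|\log c_r|+|\log C_1|)/\beta$. Choose $r$ small and then $\beta$ large. ∎

*Proof of Theorem 4.1.* Identify a $j$-form at $p$ with a tangent $j$-vector in $\Lambda^j\mathbb R^m$. We first show that, for a channel $\omega_i$ of degree $j\ge1$, its components $\omega_i^{[1]}$ are computable.

Start from the targets $\zeta_\tau\otimes\zeta_\tau$ and $(R_h\omega_i)_\tau\zeta_\tau$ of order $j$. Using Lemma A.1, sum them up to the $n$-simplices and then down to the edges. This produces positive semidefinite matrices $S_e$ and vectors
$$b_e=S_e\,\omega_i(p_e)+O(h).$$
The sum defining $S_e$ includes all $j$-faces of an $n$-simplex. So, up to $O(h)$, the matrix $S_e$ is uniformly positive on $\Lambda^jT_{p_e}M$ and zero on its orthogonal complement. Therefore $[(S+\eta)^{-1}b-\omega_i^{[1]}]=O(\eta)$, which proves the claim. Channels of degree zero are already given on the nodes.

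By Lemmas A.2 and A.3, for each channel $i$ and each continuous $\phi$, the number
$$c_{i,\phi}(a)=\max_p\phi\big(x(p),\omega_i(p)\big)$$
is computable in every order. These numbers determine the compact sets $\{(x(p),\omega_i(p)):p\in M\}$, and hence $x(M)$ and $x_*\omega$.

Let $G$ have degree $k$. Its components $G_I(a,p)$ are continuous on $\mathcal Z$. By parametrization invariance, they are determined by $x(p)$ and the numbers $c_{i,\phi}(a)$. By the Stone–Weierstrass theorem, they are uniform limits of polynomials in these functions. So each $G_I^{[k]}$ is computable. Finally,
$$R_hG=\sum_IG_I^{[k]}\zeta_I+o(1)$$
uniformly, where $\zeta=1$ if $k=0$. Thus $R_hG$ is computable. ∎

## B A Covering Lemma

We use two classical results on a closed Riemannian manifold.

**Egorov's theorem** [21, Ch. VIII]. For smooth $f$ and real $s$, the operator $P=e^{is\sqrt\Delta}fe^{-is\sqrt\Delta}$ is pseudodifferential of order zero. Its principal symbol is $f$ transported by the unit-speed geodesic flow for time $s$. Consequently, if $u,b$ are smooth and real and $du\ne0$ on $\operatorname{supp}b$, then uniformly in $y$,
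$$e^{-i\lambda u}P(be^{i\lambda u})(y)\longrightarrow b(y)\,f\big(\exp_y(s\nabla u/|\nabla u|)\big)\qquad(\lambda\to\infty). \tag{3}$$

**Varadhan's formula** [22]. On each connected component, the heat kernel satisfies $-4t\log p_t(y,z)\to\operatorname{dist}(y,z)^2$ uniformly as $t\to0$.

**Lemma B.1.** *Let $Y$ be a closed Riemannian $n$-manifold, possibly disconnected. Let $\mathcal A\subset C^\infty(Y)$ be a unital algebra preserved by $\Delta$ and by all $e^{-t\Delta}$. Let $U$ be the open set where the differentials of $\mathcal A$ span the cotangent space, and assume that $U$ meets every component. Write $p\sim p'$ if all functions in $\mathcal A$ agree at $p$ and $p'$. Then:*

1. *$U$ has full measure.*
2. *If $p\sim p'$, there are a closed connected $N$, a point $z\in N$, and Riemannian coverings $\pi,\pi'$ from $N$ onto components of $Y$, such that $\pi(z)=p$, $\pi'(z)=p'$, and $\pi^*f=\pi'^*f$ for all $f\in\mathcal A$.*

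*Proof.* Call a function *basic* if it is constant on the classes of $\sim$. Continuous basic functions form the uniform closure of $\mathcal A$, so the heat semigroup preserves them. Let $\mathcal H$ be the complex $L^2$-closure of $\mathcal A$.

Applying $e^{-t\Delta}$, which is continuous from $L^2$ to $C^\infty$, and letting $t\to0$ gives two facts. Every continuous function in $\mathcal H$ is basic, and every smooth basic function is a $C^\infty$-limit of elements of $\mathcal A$. Moreover, $\mathcal H$ is invariant under bounded functions of $\Delta$ and under multiplication by continuous basic functions.

For $f,f'\in\mathcal A$ we have
$$2\langle df,df'\rangle=f\Delta f'+f'\Delta f-\Delta(ff')\in\mathcal A .$$
So $U$ is a union of classes. These classes are closed and discrete, hence finite. For $p\sim p'$ in $U$, the rule $J\nabla f(p)=\nabla f(p')$ defines a linear isometry $J:T_pY\to T_{p'}Y$.

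*Step 1: $\exp_pv\sim\exp_{p'}Jv$ for all $v$.* For $v\ne0$, choose $u\in\mathcal A$ with $\nabla u(p)=v$. Let $b$ be a smooth function of $|du|^2$ that vanishes near $0$ and equals $1$ at $|v|^2$. For $f\in\mathcal A$, the left side of (3) lies in $\mathcal H$, so the limit is basic. Take $s=|v|$ and evaluate at $p$ and $p'$.

*Step 2: the distance to any class $Z$ is basic.* We allow infinite distances. By separability of $C(Y)$, some continuous basic $w\ge0$ vanishes exactly on $Z$. By Varadhan's formula, the basic functions $-4t\log e^{-t\Delta}(\eta-w)_+$ converge to $\operatorname{dist}(\cdot,\{w<\eta\})^2$. Let $\eta\to0$.

*Step 3: all classes are finite, and $U$ is dense.* Let $Z$ be a class outside $U$ and let $z_0\in Z$. Choose a class $P_0\subset U$ that meets the component of $z_0$, and put $\ell=\operatorname{dist}(z_0,P_0)$. On a shortest geodesic from $P_0$ to $z_0$, take a point of $U$ at distance $\eta$ from $P_0$, with $\eta>0$ smaller than $\ell$ and the injectivity radius. Let $P_1$ be its class.

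By Step 2, each $z\in Z$ lies within $\ell-\eta$ of some $p_1\in P_1$, which lies at distance $\eta$ from some $p_0\in P_0$. Since $\operatorname{dist}(z,P_0)=\ell$, the two segments form one minimizing geodesic. Thus $(p_0,p_1)$ determines $z$, and $Z$ is finite.

If $Y\setminus U$ had interior, the differentials of $\mathcal A$ would have constant rank less than $n$ on some open set. The constant rank theorem would then give an infinite class.

*Step 4: coverings.* Let $r$ be smaller than the injectivity radius. For $q\sim q'$ in $U$, the map
$$\Phi_{q,q'}=\exp_{q'}\circ J\circ\exp_q^{-1}$$
on $B(q,r)$ preserves every $f\in\mathcal A$, by Step 1. It therefore preserves each $\langle df,df'\rangle$. So it is an isometry on $U\cap B(q,r)$, and by density on the whole ball.

Let $\mathcal G$ be the space of germs of local isometries of $Y$ that preserve every $f\in\mathcal A$. Let $\pi,\pi'$ be its source and target maps. A representative of a germ at $y$ has the same $1$-jet as some $\Phi_{q,q'}$ at a nearby $q\in U$. Local isometries on connected sets are determined by one $1$-jet, so the germ extends uniquely to $B(y,r/2)$.

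Hence $\pi:\mathcal G\to Y$ is a covering. Its fibers over $U$ are finite, so $\mathcal G$ is a closed manifold, and $\pi'$ is a local isometry. The image of $(\pi,\pi')$ is closed and contains all equivalent pairs in $U$. By Steps 2 and 3, these pairs are dense among all equivalent pairs. A component of $\mathcal G$ now gives assertion 2.

*Step 5: full measure.* The set of points fixed by a nonidentity germ is locally a finite union of fixed sets of nonidentity local isometries. It is therefore null. Let $y$ be outside it, and let $u$ be smooth with support in a sufficiently small neighborhood of $y$. The function
$$\bar u(z)=\sum_{\gamma\in\pi^{-1}(z)}u(\pi'(\gamma))$$
is smooth and equals $u$ near $y$. It is basic, since composition with a germ identifies the fibers over equivalent points. So $\bar u$ is a $C^\infty$-limit of elements of $\mathcal A$. As $du(y)$ was arbitrary, $y\in U$. ∎

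## C Proof of Theorem 5.4

Fix $\mathcal K$ and $C$. A *field* is an assignment $a\mapsto\alpha(a)$ of forms that is continuous in the $C^\infty$ topology. Fields are preserved by $d$, $\delta$, products and $e^{-t\Delta}$. The last fact is the continuous dependence of the heat equation on the metric and the initial value.

We call a field learnable if it satisfies (2) for this $C$ and every $\varepsilon$. The inputs and the constant function $1$ are learnable. Learnability is preserved by linear combinations and, by Definition 5.1(2), by $L^2$-limits that are uniform on $\mathcal K$.

**Lemma C.1.** *Learnable fields are closed under $d$ and $\delta$. Those of degree zero are also closed under $e^{-t\Delta}$.*

*Proof.* On pairs of forms of degrees $k$ and $k+1$, let $\mathcal D(\alpha,\beta)=(\delta\beta,d\alpha)$. Let $\mathcal D_h$ be its self-adjoint discrete counterpart. Since $\mathcal D$ is diagonal in a basis of eigenforms of $\Delta$, its bounded functions preserve smoothness.

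For each smooth pair $v$, Definition 5.1(3) and $\mathbf dR=Rd$ give cochains $\mathbf v\to v$ with $\mathcal D_h\mathbf v\to\mathcal Dv$. Apply this to $v=(\mathcal D\pm i)^{-1}u$, and use $\|(\mathcal D_h\pm i)^{-1}\|\le1$. We obtain
$$\mathbf u\to u\quad\Longrightarrow\quad\phi(\mathcal D_h)\mathbf u\to\phi(\mathcal D)u$$
for $\phi(s)=(s\pm i)^{-1}$. The functions with this property form a closed subalgebra of $C_0(\mathbb R)$. By Stone–Weierstrass, it is all of $C_0(\mathbb R)$.

The choices $\phi(s)=e^{-ts^2}$ and $\phi(s)=se^{-ts^2}$, with $t>0$, give network filters of uniformly bounded norm. Thus, if $\alpha$ is learnable, so are $e^{-t\Delta}d\alpha$, $e^{-t\Delta}\delta\alpha$ and, in degree zero, $e^{-t\Delta}\alpha$. Let $t\to0$ in the first two, using $\|\beta-e^{-t\Delta}\beta\|_{L^2}\le t\|\Delta\beta\|_{L^2}$. ∎

**Lemma C.2.** *Let $\alpha_1,\dots,\alpha_F$ be learnable fields of degree $k$. Let $\phi:\mathbb R^F\to\mathbb R$ be continuous, and positively homogeneous of degree one if $k\ge1$. Then networks approximate the cochain $\tau\mapsto\phi(\alpha_1(\xi_\tau),\dots,\alpha_F(\xi_\tau))$ arbitrarily well, in the sense of (2).*

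*Proof.* For $k=0$, the arguments lie in a compact set, where a ReLU perceptron $\hat\phi$ approximates $\phi$ uniformly.

For $k\ge1$, bias-free ReLU perceptrons form a vector space closed under maxima and minima. It contains the linear functions and the $\ell^1$-norm, so it interpolates arbitrary values at any two points of the unit sphere. By the lattice form of Stone–Weierstrass, it contains $\hat\phi$ with $|\hat\phi(z)-\phi(z)|\le\eta|z|$ for all $z$.

By (1) and Definition 5.1(1), the cochain norm is uniformly equivalent to a diagonal one. So replacing $\phi$ by $\hat\phi$ causes an arbitrarily small error, and $\hat\phi$ acts on cochains with a uniform Lipschitz constant. Its arguments can therefore be replaced by accurate network outputs. ∎

The learnable fields of degree zero thus form a unital algebra $\mathcal A$, preserved by $\Delta$ and $e^{-t\Delta}$. By nondegeneracy, Lemma B.1 applies to it on $M\sqcup M'$ for any two data in $\mathcal K$.

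For a finite $H\subset\mathcal A$, let $\lambda_H$ be the least eigenvalue of $\sum_{u\in H}du\otimes du$. For $k\ge1$ and $I=(u_1,\dots,u_k)\in H^k$, write $du_I=du_1\wedge\dots\wedge du_k$. The Cauchy–Binet formula gives
$$T_H:=\sum_{I\in H^k}du_I\otimes du_I\ \ge\ \lambda_H^k\,\mathrm{Id}.$$

Put $e_{H,\eta}=\eta/(\lambda_H^k+\eta)$. The continuous functions $a\mapsto\|e_{H,\eta}\|_{L^2(M)}$ decrease as $H$ grows and $\eta$ decreases. They tend to zero pointwise by Lemma B.1(1). Dini's theorem for nets yields
$$\inf_{H,\eta}\ \sup_{a\in\mathcal K}\|e_{H,\eta}\|_{L^2(M)}=0. \tag{4}$$

**Lemma C.3.** *If $f\in\mathcal A$ and $\alpha$ is a learnable field, then $f\alpha$ is learnable.*

*Proof.* We induct on the degree $k$ of $\alpha$. The case $k=0$ is Lemma C.2.

Let $k\ge1$, and fix $H$ and $\eta$. For $I\in H^k$, put $\gamma_I=du_2\wedge\dots\wedge du_k$, with $\gamma_I=1$ if $k=1$. For closed $\gamma$ we have $dv\wedge\gamma=d(v\gamma)$. So the induction hypothesis and Lemma C.1 show that $\gamma_I$ is learnable, and then that
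$$\partial_Iv:=dv\wedge\gamma_I$$
is learnable for every $v\in\mathcal A$. Evaluated on any $k$-vector $\xi$, these forms satisfy
$$f\,(\partial_Iu_1)^2=\partial_I(fu_1)\,\partial_Iu_1-\tfrac12\,\partial_If\,\partial_I(u_1^2). \tag{5}$$

Let $z$ list the value $z_0=\alpha(\xi)$ and, for all $I$, the four values on the right of (5). Then $|z|^2\le C_H|\xi|^2$ on $\mathcal Z$, for some constant $C_H>0$. Summing (5) over $I$ gives fixed quadratic forms $P\ge0$ and $Q$ such that, for these $z$,
$$Q(z)=fP(z),\qquad P(z)=\sum_Idu_I(\xi)^2\ge\lambda_H^k|\xi|^2 .$$
The function
$$\phi(z)=\frac{z_0\,Q(z)}{P(z)+\eta|z|^2/C_H},\qquad\phi(0)=0,$$
is continuous and positively homogeneous of degree one. It satisfies
$$|\phi(z)-f\alpha(\xi)|\le|f|\,|\alpha|\,|\xi|\,e_{H,\eta}.$$

Take $\xi=\xi_\tau$ and use (1). The limit superior of the resulting error norm is at most $C'\sup|f\alpha|\,\|e_{H,\eta}\|_{L^2}$, where $C'$ depends only on $C$ and $n$. Lemma C.2 and (4) complete the proof. ∎

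**Sufficiency.** Suppose that $G$ commutes with coverings. For $u\in\mathcal A$ and a learnable field $\alpha$, the contraction
$$\iota_{\nabla u}\alpha=u\,\delta\alpha-\delta(u\alpha)$$
is learnable. Iterating shows that all components $\langle\omega_i,du_I\rangle$ belong to $\mathcal A$.

Suppose that $\mathcal A$ does not separate $(a,p)$ from $(a',p')$, and take the coverings of Lemma B.1(2). They identify these components, and the pulled-back forms $du_I$ span on a dense set. Hence $\pi^*\omega=\pi'^*\omega'$, and so $\pi^*G(a)=\pi'^*G(a')$.

If $G$ has degree zero, Stone–Weierstrass now shows that it is a uniform limit of elements of $\mathcal A$. If it has degree $k\ge1$, the same reasoning applies to the continuous functions
$$c_I=\big\langle(T_H+\eta)^{-1}G,\,du_I\big\rangle .$$
By Lemma C.3, the operator $\sum_Ic_I\,du_I=T_H(T_H+\eta)^{-1}G$ is learnable. It differs from $G$ pointwise by at most $|G|\,e_{H,\eta}$. By (4), $G$ is learnable.

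**Necessity.** Let $G$ be learnable, and let $\pi^*\omega=\pi'^*\omega'$ on $N$. On the universal cover $\tilde N$, let $\Gamma$ be the group generated by the deck groups $\Gamma_1,\Gamma_2$ over $M,M'$. It preserves the lifted metric and inputs, and hence the lifted functions of Definition 5.2.

Choose $n$ such functions with independent differentials at a point $\tilde p$. The stabilizer of $\tilde p$ in $\Gamma$ is trivial. Consider the points of $M$ where these functions and their Gram determinant take the same values as at $\tilde p$. They form a closed discrete set, hence a finite one, and it contains the projection of $\Gamma\tilde p$. So $\Gamma_1$ has finite index in $\Gamma$.

It follows that the deck group of $N$ contains a normal subgroup $\Gamma_0$ of finite index in $\Gamma$. The finite group $\Gamma/\Gamma_0$ acts on the closed manifold $N_1=\tilde N/\Gamma_0$, which covers $N$.

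A smooth action of a finite group on a closed manifold admits an invariant smooth triangulation [23]. One barycentric subdivision orders the vertices of each simplex invariantly. Edgewise subdivisions, which have finitely many shapes [24], then give invariant $C$-regular triangulations with $h\to0$, for some $C$. Stabilizers fix simplices pointwise, so orientations can be chosen invariantly. For small $h$, these triangulations descend to both $M$ and $M'$.

Use Whitney mass matrices on all three manifolds. Pullback of cochains commutes with $\mathbf d$ and $\boldsymbol\delta$, and therefore with every network. The outputs on $M$ and $M'$ thus pull back to the same cochain on $N_1$. By (2), the pullbacks of $G(a)$ and $G(a')$ differ in $L^2$ by at most a fixed multiple of $\varepsilon$. Let $\varepsilon\to0$. ∎

## D Proofs of Proposition 5.3 and Corollary 5.5

*Proof of Proposition 5.3.* We treat, more generally, mass matrices with $\|\mathbf y\|=(1+o(1))\|W\mathbf y\|_{L^2}$ uniformly in $\mathbf y$. Condition 1 of Definition 5.1 then holds with a constant tending to one, and condition 2 follows from $WR\alpha\to\alpha$.

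The adjoint $W^*$ satisfies $\|W^*W-\mathbf I\|\to0$. So
$$W^*\alpha-R\alpha=W^*(\alpha-WR\alpha)+(W^*W-\mathbf I)R\alpha$$
tends to zero in norm. Taking adjoints in $W\mathbf d=dW$ gives $\boldsymbol\delta W^*\alpha=W^*\delta\alpha$. Thus $\mathbf y=W^*\alpha$ verifies condition 3.

Nondegeneracy is open, because it is witnessed by finitely many differential expressions at one point. For density, let $f$ be an input $0$-form or the codifferential of an input $1$-form. At a fixed point $p$, the determinant of
$$df,\ d\Delta f,\ \dots,\ d\Delta^{n-1}f$$
is a polynomial in a finite jet of $f$.

In normal coordinates $y$ at $p$, adding $y_i|y|^{2j}$ to $f$ changes $d\Delta^jf(p)$ by a nonzero multiple of $dy_i$. It leaves $d\Delta^{j'}f(p)$ unchanged for $j'<j$. So the polynomial is not identically zero. Every finite jet of a function is also the jet of a codifferential, and density follows in both cases. ∎

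*Proof of Corollary 5.5.* Take the network given by Theorem 5.4 for $2C$ and $\varepsilon/2$. If no $h_0$ works, there are data $a_\nu$ and triangulations with $h_\nu\to0$ on which the error exceeds $\varepsilon$. Passing to a subsequence, we may assume that $a_\nu\to a$.

By the preceding proof, these triangulations with the Whitney mass matrices of $g_\nu$ eventually form a $2C$-consistent discretization of $(M,g)$. Moreover, $R\omega_\nu\to\omega$, and $G(a_\nu)\to G(a)$ uniformly. By (2) and $WRG(a)\to G(a)$, the limit superior of the errors is at most $\varepsilon/2$. This is a contradiction. ∎
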